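# Converging hierarchies for simplex-avoiding sets and for graphs on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear programming hierarchy for measurable independence numbers that combines positivity of the two-point function with constraints from finite point sets. It converges to the maximum density of sets avoiding any family of nondegenerate simplices of bounded diameter in $\mathbb R^n$ for $n\ge4$, and any family of linearly independent sets on $S^{n-1}$ for $n\ge5$. It also converges for the unit equilateral triangle in the plane and for orthonormal bases of $\mathbb R^n$, $n\ge3$. On a compact connected symmetric space, it converges for all graphs invariant under the connected isometry group if and only if the fundamental group is finite. The moment hierarchy converges whenever the linear one does, and also for simplices of bounded diameter in $\mathbb R^3$.

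## 1. Introduction

What fraction of the plane can a measurable set cover without containing the vertices of a unit equilateral triangle? What fraction of the sphere can it cover without containing an orthonormal basis?

Both questions ask for the independence number of a hypergraph. Let $V$ be a homogeneous space of a compact Lie group $\Gamma$, or let $V=\mathbb R^n$ with its isometry group $\Gamma$. An *invariant hypergraph* $H$ on $V$ is a $\Gamma$-invariant family of finite subsets of size at least 2, called edges. In $\mathbb R^n$ we always require their diameters to be bounded. A set is *independent* if it contains no edge. Write $\alpha(H)$ for the supremum of the normalized measure, or in $\mathbb R^n$ of the upper density, of measurable independent sets.

For distance graphs, DeCorte, Oliveira, and Vallentin [9] gave an exact completely positive formulation of $\alpha(H)$, and Davies [8] supplied a version on $\mathbb R^n$ that uses only finite point sets. Bekker, Kuryatnikova, Oliveira, and Vera [3] proved that the completely positive and moment hierarchies converge on spheres of dimension at least 2 and similar two-point homogeneous spaces. Bekker [2] gave a converging hierarchy for distance graphs on $\mathbb R^n$. He left convergence open for hypergraphs on the sphere and on $\mathbb R^n$, and for graphs on other homogeneous spaces.

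For simplices, Castro-Silva, Oliveira, Slot, and Vallentin [6] gave upper bounds. Castro-Silva [5], building on Bourgain [4], proved counting and supersaturation theorems for simplices with at most $n$ vertices in $\mathbb R^n$ or at most $n-1$ vertices on $S^{n-1}$. Both opening questions lie outside this range. See [7] for recent work on the first.

We address all three of Bekker's questions for the moment hierarchy $\mathrm M_r(H)$. Nearly always a much weaker hierarchy suffices. Its levels are linear programs of the kind used by Ambrus, Csiszárik, Matolcsi, Varga, and Zsámboki [1], and its limit $\mathrm{lin}(H)$, defined in §2, satisfies
$$\alpha(H)\le\lim_r\mathrm M_r(H)\le\mathrm{lin}(H).\tag{1}$$

**Theorem 1.1.** *Let $H$ be an invariant hypergraph on $\mathbb R^n$ with affinely independent edges.*

1. *If $n\ge4$, then $\mathrm{lin}(H)=\alpha(H)$.*
2. *If $n=3$, then $\lim_r\mathrm M_r(H)=\alpha(H)$.*
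3. *If $n=2$ and every edge of size 3 is a unit equilateral triangle, then $\mathrm{lin}(H)=\alpha(H)$.*

**Theorem 1.2.** *Let $n\ge3$ and let $H$ be an $\mathrm O(n)$-invariant hypergraph on $S^{n-1}$ with linearly independent edges. If $n\le4$, assume that every edge of size $n$ is orthonormal. Then $\mathrm{lin}(H)=\alpha(H)$.*

**Theorem 1.3.** *Let $V$ be a compact connected Riemannian symmetric space and let $\Gamma$ be the identity component of its isometry group. If $\pi_1(V)$ is finite, then $\mathrm{lin}(G)=\alpha(G)$ for every invariant graph $G$ on $V$. Otherwise there is an invariant graph with closed edge set for which $\alpha(G)<1/2\le\mathrm{lin}(G)$.*

In each theorem, infinitely many shapes may be forbidden at once. Theorem 1.3 gives convergence in every rank: for instance, on complex Grassmannians, on products of spheres of dimension at least 2, and for conjugation-invariant Cayley graphs of compact connected semisimple groups.

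Section 6 has two applications. We determine exactly which configurations on $S^{n-1}$, $n\ge5$, have a weak\* continuous counting function. We also show that the answer to the first opening question is a computable number.

The limit of a hierarchy is a random independent set that need not be measurable. The plan is to replace it by its continuous part, and to show that this creates no edges. For orthonormal bases that last step fails, and we use a randomized rounding instead. The same rounding handles the equilateral triangle.

## 2. Two hierarchies and how they compare

Call two subsets of $V$ *congruent* if an element of $\Gamma$ maps one onto the other. A *limit kernel* on a homogeneous space is a pointwise limit of a net of continuous, invariant, positive-semidefinite real kernels.

For a finite nonempty $Z\subseteq V$, let $\mathcal K(Z)$ be the closure of the cone of restrictions to $Z\times Z$ of continuous invariant positive-semidefinite kernels. So a kernel is a limit kernel exactly when all its finite restrictions lie in these cones.

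For a probability distribution $p$ on the subsets of $Z$, write $\phi_p(S)=\sum_{T\supseteq S}p(T)$. Fix $z\in Z$ and define
$$
\begin{aligned}
\mathrm{lin}_Z(H)=\max\ &\phi_p(\{z\})\\
&p\text{ is supported on independent sets},\\
&\phi_p(S)=\phi_p(S')\quad\text{for congruent }S,S'\subseteq Z,\\
&\bigl(\phi_p(\{x,y\})\bigr)_{x,y\in Z}\in\mathcal K(Z).
\end{aligned}
$$
These values do not increase as $Z$ grows. Set $\mathrm{lin}(H)=\inf_Z\mathrm{lin}_Z(H)$.

The $r$th level $\mathrm M_r(H)$ of the *moment hierarchy* is the supremum of $\phi(\{z\})$ over invariant functions $\phi$ on sets of at most $2r$ points such that:

- $\phi(\emptyset)=1$, and $\phi$ vanishes on sets that are not independent;
- $\phi(\{x_1,\dots,x_{2r}\})$ is continuous on $V^{2r}$;
- the kernel $(S,T)\mapsto\phi(S\cup T)$ on sets of at most $r$ points is positive semidefinite.

For compact $V$, averaging over $\Gamma$ shows that this is the hierarchy of [2, 3].

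*Proof of (1).* Let $I$ be measurable and independent. For compact $V$, the function $\phi(S)=\int_\Gamma\prod_{x\in S}\mathbf 1_I(\gamma x)\,d\gamma$ is feasible for $\mathrm M_r(H)$; it is continuous because translation is continuous in $L^1$. In $\mathbb R^n$, first intersect $I$ with a large cube and repeat the result periodically, leaving gaps wider than every edge. Then average over $\mathrm O(n)$ and over translations in one period.

Next let $\phi$ be feasible for $\mathrm M_r(H)$ with $r\ge|Z|$, and put
$$p(T)=\sum_{T\subseteq S\subseteq Z}(-1)^{|S\setminus T|}\phi(S).$$
This is the value of the quadratic form of $\phi$ at the idempotent Boolean polynomial $\prod_{x\in T}t_x\prod_{x\in Z\setminus T}(1-t_x)$, so it is nonnegative. Möbius inversion gives $\phi_p=\phi$, so $p$ is feasible for $\mathrm{lin}_Z(H)$. ∎

## 3. Limit processes

Let $\Gamma$ act on a probability space $\Omega$ by measure-preserving maps. No continuity of the action is assumed. A *limit process* is a family of random variables $X(x)\in[0,1]$, $x\in V$, such that $\gamma X(x)=X(\gamma x)$ and $\mathbb E[X(x)X(y)]$ is a limit kernel.

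Write $X(S)=\prod_{x\in S}X(x)$, and likewise for other families. The *density* of $X$ is $\mathbb EX(x)$. We say that $X$ *avoids* $H$ if, for each edge $e$, we have $X(e)=0$ almost surely. Call $X$ *strong* if $\mathbb E[X(x)X(y)X(x')X(y')]$ is a limit kernel on each orbit of ordered pairs $(x,y)$ of distinct points.

**Lemma 3.1.** *There is a limit process of density $\mathrm{lin}(H)$ that avoids $H$, and a strong one of density $\lim_r\mathrm M_r(H)$ that avoids $H$.*

*Proof.* Take optimal distributions for the programs $\mathrm{lin}_Z(H)$, and pass to a subnet along which $\phi_p(S)$ converges for every finite $S$. The limits define consistent distributions on finite subsets of $V$. Kolmogorov's theorem gives an invariant probability measure on $\{0,1\}^V$, whose coordinates form the required process.

Do the same with nearly optimal solutions $\phi$ of $\mathrm M_r(H)$. The result is strong because $\phi(\{x,y,x',y'\})$ is a continuous positive-semidefinite kernel on pairs when $r\ge2$. ∎

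The next lemma leads back to measurable sets. It is a randomized form of zero-measure removal [5, 9].

**Lemma 3.2.** *Let $J$ be a random subset of $V$ whose indicator is jointly measurable in the point and the sample. If $\mathbb P(e\subseteq J)=0$ for each edge $e$ and $\mathbb P(x\in J)\ge\delta$ for each $x$, then $\alpha(H)\ge\delta$.*

*Proof.* Give $\Gamma$ a right-invariant Riemannian metric, and let $B_s$ be the ball of radius $s$ about the identity. By Fubini's theorem, for each edge $\{x_1,\dots,x_k\}$ we have almost surely
$$\int_{B_1}\prod_i\mathbf 1_J(\gamma x_i)\,d\gamma=0.\tag{2}$$
The integral is continuous in $(x_1,\dots,x_k)$. Considering a countable dense set of edges of each size shows that, almost surely, (2) holds for all edges at once.

Let $J^*$ consist of those $x$ for which the proportion of $\gamma\in B_s$ with $\gamma x\in J$ tends to 1 as $s\to0$. By (2), it is independent. By Lebesgue's density theorem on $\Gamma$, it differs from $J$ by a null set.

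For compact $V$, the expected measure of $J$ is at least $\delta$. In $\mathbb R^n$, the same holds for its upper density along cubes of integer side, by the reverse Fatou lemma. ∎

We will use the standard fact that a process on a separable metric space that is continuous in probability has a jointly measurable modification.

### The continuous part

Let a Lie group $\Lambda$ act by linear isometries on a Hilbert space. A vector $z$ is *$\Lambda$-continuous* if $\gamma\mapsto\gamma z$ is norm continuous.

In $L^2(\Omega)$, these vectors form a closed subspace that contains the constants and is closed under absolute values. Hence the orthogonal projection $\mathbb E_\Lambda$ onto it is a conditional expectation. If $\Lambda$ is normal in $\Gamma$, then $\mathbb E_\Lambda$ commutes with $\Gamma$.

**Lemma 3.3.** *If $\gamma_j\to1$ in $\Lambda$ and $\gamma_ju\to0$ weakly, then $u$ is orthogonal to every $\Lambda$-continuous vector. Weak convergence holds in particular if the $\gamma_ju$ are pairwise orthogonal.*

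*Proof.* For continuous $z$ we have $\langle u,z\rangle=\langle\gamma_ju,\gamma_jz\rangle=\langle\gamma_ju,z\rangle+o(1)$. The last statement follows from Bessel's inequality. ∎

Now let $\Lambda$ be a closed connected normal subgroup of $\Gamma$, and let $W$ be a homogeneous $\Gamma$-space with compact stabilizers. Call $x,y\in W$ *$\Lambda$-transverse* if the Lie algebras of their stabilizers generate an algebra containing that of $\Lambda$.

The following lemma takes the place of the Jacobi and Bessel asymptotics in [2, 3]. The use of absolutely continuous convolution powers goes back to Ragozin [13].

**Lemma 3.4.** *Suppose that for each $x\in W$ there are $\gamma_j\to1$ in $\Lambda$ with the $\gamma_jx$ pairwise $\Lambda$-transverse. Let $Y\colon W\to L^2(\Omega)$ be equivariant, with $\langle Y(x),Y(y)\rangle$ a limit kernel. If $x$ and $y$ are $\Lambda$-transverse, then*
$$Y(x)-\mathbb E_\Lambda Y(x)\ \perp\ Y(y)-\mathbb E_\Lambda Y(y).$$

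*Proof.* Take a bounded net of continuous invariant positive-semidefinite kernels converging to the given one. Each is the Gram kernel of an equivariant map $v_i$ from $W$ to a continuous orthogonal representation $\mathcal H_i$. Let $\mathcal H$ be the Hilbert-space ultraproduct along an ultrafilter containing all tails of the net. Then $v=(v_i)$ has the same Gram kernel as $Y$.

Integration in each $\mathcal H_i$ assigns an operator $\pi(\nu)$ on $\mathcal H$ to every compactly supported signed measure $\nu$ on $\Gamma$. The map $\pi$ is a $*$-representation of the convolution algebra, contractive for the total variation norm.

Let $\mathcal I$ be the set of $\nu$ such that $\|\delta_a*\nu-\nu\|\to0$ as $a\to1$ in $\Lambda$. Since $\Lambda$ is normal, $\mathcal I$ is a left ideal. So the closed span $\mathcal H_c$ of $\pi(\mathcal I)\mathcal H$ is invariant under $\pi$, as is its orthogonal complement $\mathcal H_o$. The vectors of $\mathcal H_c$ are $\Lambda$-continuous, and $\pi(\mathcal I)$ annihilates $\mathcal H_o$. Write $v=v_c+v_o$ accordingly.

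Let $x$ and $y$ be transverse. Let $K_x$ and $K_y$ be the identity components of their stabilizers, with Haar probability measures $m_x$ and $m_y$. They generate a connected Lie subgroup $L\supseteq\Lambda$. For large $k$, the product map $(K_x\times K_y\times K_x)^k\to L$ is therefore a submersion at some point. By analyticity, it is a submersion almost everywhere. Thus the $k$th convolution power of $m_x*m_y*m_x$ is absolutely continuous on $L$, and so belongs to $\mathcal I$.

The operators $Q_x=\pi(m_x)$ and $Q_y=\pi(m_y)$ are orthogonal projections, and we have shown that $(Q_xQ_yQ_x)^k=0$ on $\mathcal H_o$. Hence $Q_yQ_x=0$ there. Since $Q_x$ fixes $v_o(x)$ and $Q_y$ fixes $v_o(y)$, it follows that $v_o(x)\perp v_o(y)$.

Lemma 3.3 now shows that $v_o(x)$ is orthogonal to all $\Lambda$-continuous vectors of $\mathcal H$. So $v_c(x)$ is the projection of $v(x)$ onto them. This projection commutes with the projection onto any closed invariant subspace, so it can be computed within the closed span of $v(W)$. That span is equivariantly isometric to the closed span of $Y(W)$, and the isometry takes $v_o(x)$ to $Y(x)-\mathbb E_\Lambda Y(x)$. ∎

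## 4. Simplex-avoiding sets

Let $V=S^{n-1}$ with $n\ge3$ and $N=n$, or let $V=\mathbb R^n$ with $n\ge2$ and $N=n+1$. In the second case, identify $V$ with $\mathbb R^n\times\{1\}$. Either way, $\Gamma$ acts linearly on $\mathbb R^N$, and a *simplex* is a linearly independent subset of $V$.

For a nonempty simplex $S$, the identity component of its pointwise stabilizer is a rotation group $\mathrm{SO}(W_S)$, where
$$\mathbb R^N=\operatorname{span}S\oplus W_S.$$
On the sphere, $W_S=S^\perp$. In Euclidean space, $W_S$ consists of the directions orthogonal to the affine span of $S$.

Let $\Lambda$ be the identity component of $\Gamma$, let $X$ be a limit process, and put $f(x)=\mathbb E_\Lambda X(x)$. The Lie algebra of a point stabilizer is a maximal subalgebra, since it acts irreducibly on the tangent space. So any two linearly independent points are $\Lambda$-transverse, and Lemma 3.4 applies to $X$.

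### Factorization

The first step rotates one vertex about the others, as in Bourgain's argument [4].

**Lemma 4.1.** *If $S$ is a simplex and $|S|<N$, then $\mathbb E_\Lambda X(S)=f(S)$.*

*Proof.* Use induction on $|S|$, the case of one point being trivial. Write $S=T\cup\{x\}$ and $A=\mathrm{SO}(W_T)$. Since $\dim W_T\ge2$ and $x\notin\operatorname{span}T$, there are $\gamma_j\to1$ in $A$ with the $\gamma_jx$ pairwise linearly independent.

By Lemmas 3.4 and 3.3, $X(x)-f(x)$ is orthogonal to all $A$-continuous vectors. These include $UX(T)$ for every bounded $\Lambda$-continuous $U$. Hence $\mathbb E_\Lambda X(S)=f(x)\,\mathbb E_\Lambda X(T)$. ∎

When $|S|=N$, no vertex can be rotated on its own. We rotate two at a time.

**Lemma 4.2.** *Let $S$ be a simplex with $|S|=N$ that, if $V$ is a sphere, is not orthonormal. Suppose that $N\ge5$, or that $V=\mathbb R^3$ and $X$ is strong. Then $\mathbb E_\Lambda X(S)=f(S)$.*

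*Proof.* Write $S=T\cup\{x,y\}$ so that the planes $\Pi=\operatorname{span}\{x,y\}$ and $W_T$ differ. In Euclidean space this is automatic. On the sphere, choose nonorthogonal vertices $x\ne z$ and let $y$ be a third vertex. By Lemma 4.1,
$$u:=X(x)X(y)-f(x)f(y)=(1-\mathbb E_\Lambda)\bigl(X(x)X(y)\bigr).$$

We first claim that, for $\gamma,\gamma'\in\Gamma$,
$$\gamma\Pi\cap\gamma'\Pi=\{0\}\quad\Longrightarrow\quad\gamma u\perp\gamma'u.\tag{3}$$
If $N\ge5$, the four points involved form a simplex $S'$ with $|S'|<N$. The inner product is $\mathbb EX(S')-\mathbb Ef(S')$, which is zero by Lemma 4.1.

In $\mathbb R^3$, the hypothesis of (3) says that the two pairs lie on skew lines. The rotations about these lines generate a Lie algebra that maps onto $\mathfrak{so}(3)$. If it contained no nonzero translation, its group would be compact and would fix a point, which would lie on both lines. So it contains one translation, and hence all of them. Pairs on skew lines are therefore transverse, and (3) follows from Lemma 3.4 applied to the orbit of $(x,y)$.

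Let $A$ be the circle $\mathrm{SO}(W_T)$. We next claim that
$$\langle u,\gamma_ju\rangle\to0\quad\text{for every sequence of distinct }\gamma_j\in A\setminus\{1\}.\tag{4}$$
The plane $\Pi$ is the graph of a nonzero linear map $\lambda\colon W_T\to\operatorname{span}T$, and $\gamma\Pi$ is the graph of $\lambda\gamma^{-1}$. The difference of two distinct plane rotations is invertible. So if $\lambda$ is injective, the planes $\gamma_j\Pi$ pairwise meet in $\{0\}$, and (3) gives (4).

Otherwise $\ker\lambda$ is a line. Then $\ell_j=\Pi\cap\gamma_j\Pi$ is the line of $\Pi$ lying over $(1-\gamma_j^{-1})^{-1}\ker\lambda$. These lines are distinct, because the argument of $1-e^{-it}$ modulo $\pi$ determines $t\in(0,2\pi)$. Write
$$\gamma_j\Pi=\ell_j+\mathbb R(p_j+z_j),\qquad p_j\in\Pi,\quad0\ne z_j\in W_{\{x,y\}}.$$
Since $\dim W_{\{x,y\}}\ge2$, there are $\beta_j\in\mathrm{SO}(W_{\{x,y\}})$ with the $\beta_jz_j$ pairwise linearly independent.

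For $i\ne j$, the sum $\beta_i\gamma_i\Pi+\beta_j\gamma_j\Pi$ contains $\ell_i+\ell_j=\Pi$, and thus also $\beta_iz_i$ and $\beta_jz_j$. It has dimension 4, so by (3) the vectors $\beta_j\gamma_ju$ are pairwise orthogonal. Each $\beta_j$ fixes $u$. Hence $\langle u,\gamma_ju\rangle=\langle u,\beta_j\gamma_ju\rangle\to0$, which proves (4).

Finally, take distinct $\gamma_j\to1$ in $A$. By (4), $\langle\gamma u,\gamma_ju\rangle\to0$ for each $\gamma\in A$, so $\gamma_ju\to0$ weakly. By Lemma 3.3, $u$ is orthogonal to $UX(T)$ for every bounded $\Lambda$-continuous $U$. Conclude that $\mathbb E_\Lambda X(S)=f(x)f(y)\,\mathbb E_\Lambda X(T)=f(S)$. ∎

### Rounding

Call orthonormal bases on the sphere and unit equilateral triangles in the plane *exceptional*. For these, an inequality replaces factorization.

**Lemma 4.3.** *Let $S$ be a simplex with $X(S)=0$. Almost surely, either $f(S)=0$ or $f(x)+f(y)\le1$ for all distinct $x,y\in S$.*

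*Proof.* Put $T=S\setminus\{x,y\}$. Lemma 4.1 applies to all proper subsets of $S$, so
$$0\le\mathbb E_\Lambda\bigl[(1-X(x))(1-X(y))X(T)\bigr]=\bigl(1-f(x)-f(y)\bigr)f(T).\qquad∎$$

This inequality is matched by a random threshold. In the plane, the threshold comes from the strip coloring in [10].

**Lemma 4.4.** *On $S^{n-1}$ with $n\ge3$, and on $\mathbb R^2$, there is a random continuous function $\theta$ such that each $\theta(x)$ is uniform on $[0,1]$ and every exceptional simplex has distinct vertices $x,y$ with $\theta(x)+\theta(y)\ge1$.*

*Proof.* On the sphere, let $v$ be a uniform unit vector and let $D$ be the distribution function of $|v^{\mathsf T}x|$. Set $\theta(x)=D(|v^{\mathsf T}x|)$.

The derivative of $D$ is proportional to $(1-t^2)^{(n-3)/2}$, so $D$ is concave. Hence $g=(D^{-1})^2$ is increasing and strictly convex. It satisfies $g(0)=0$, $g(1)=1$, and
$$g(1/2)<\int_0^1g(t)\,dt=\mathbb E(v^{\mathsf T}x)^2=1/n.$$
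Suppose that the values $\theta_1,\dots,\theta_n$ on an orthonormal basis have all pairwise sums below 1. Let $p=\max\{1/2,\theta_1,\dots,\theta_n\}<1$. By Parseval's identity,
$$1=\sum_ig(\theta_i)\le g(p)+(n-1)g(1-p).$$
The right side is convex in $p$, less than 1 at $p=1/2$, and equal to 1 at $p=1$. This is a contradiction.

In the plane, let $h=\sqrt3/2$ and let $s$ be uniform on $[0,2h]$. Let $t(x)$ be the second coordinate of $x$ plus $s$, and set $\theta(x)=\operatorname{dist}(t(x),2h\mathbb Z)/h$.

Let $t_1\le t_2\le t_3$ be the values of $t$ on a unit equilateral triangle. The gaps $a=t_2-t_1$ and $b=t_3-t_2$ satisfy $a^2+ab+b^2=h^2$, so $a,b\le h\le a+b$. Suppose that all pairwise sums of the $\theta_i$ are below 1, and let $c_i\in2h\mathbb Z$ be nearest to $t_i$. Then $|c_1-c_2|\le a+h(\theta_1+\theta_2)<2h$, so $c_1=c_2$. Similarly $c_2=c_3$. But then $a+b\le h(\theta_1+\theta_3)<h$, a contradiction. ∎

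*Proof of Theorems 1.1 and 1.2.* Let $X$ be any limit process of density $\delta$ avoiding $H$, assumed strong if $V=\mathbb R^3$. By (1) and Lemma 3.1, it suffices to show that $\alpha(H)\ge\delta$.

The map $x\mapsto f(x)$ is continuous in $L^2$, so take $f$ jointly measurable. For each nonexceptional edge $e$, Lemmas 4.1 and 4.2 give $f(e)=0$ almost surely. If there are no exceptional edges, apply Lemma 3.2 to $\{x:f(x)>0\}$.

Otherwise take $\theta$ from Lemma 4.4, independently of $\Omega$, and let
$$J=\{x:\theta(x)<f(x)\}.$$
Then $\mathbb P(x\in J)=\mathbb Ef(x)=\delta$. A nonexceptional edge lies in $J$ with probability zero, because $f>0$ on $J$. An exceptional edge lies in $J$ with probability zero by Lemmas 4.3 and 4.4. Conclude by Lemma 3.2. ∎

## 5. Graphs on symmetric spaces

On a product space, a single continuous part is not enough, since an edge may move in only some of the factors. We keep one continuous part for each set of factors and join them by sampling on a grid. This resembles the sampling of exchangeable arrays [12].

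*Proof of Theorem 1.3 when $\pi_1(V)$ is finite.* The space $V$ is of compact type. By its decomposition into irreducible factors [11], we may replace $\Gamma$ by a finite cover $\Gamma_1\times\dots\times\Gamma_m$ with the following properties:

- each $\Gamma_i$ is compact, connected, and semisimple, with Lie algebra $\mathfrak g_i$;
- the stabilizer of $x$ has Lie algebra $\mathfrak k_1(x)\oplus\dots\oplus\mathfrak k_m(x)$, where $\mathfrak k_i(x)$ is a maximal subalgebra of $\mathfrak g_i$.

A maximal subalgebra of a semisimple algebra is not an ideal, so it is its own normalizer. Hence the conjugacy class $B_i$ of $\mathfrak k_i(x)$ has positive dimension, and the map $x\mapsto(\mathfrak k_i(x))_i$ from $V$ to $\prod_iB_i$ has finite fibers.

For $\sigma\subseteq[m]$, let $\Gamma_\sigma=\prod_{i\in\sigma}\Gamma_i$. The *type* of a pair $x,y$ is $\{i:\mathfrak k_i(x)\ne\mathfrak k_i(y)\}$. By maximality, a pair of type $\sigma$ is $\Gamma_\sigma$-transverse. Since each $B_i$ has positive dimension, the sequences required by Lemma 3.4 exist.

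Let $X$ be a limit process of density $\delta=\mathrm{lin}(G)$ avoiding $G$. Put $f_\sigma(x)=\mathbb E_{\Gamma_\sigma}X(x)$, and let $Y_\sigma(x)$ be the indicator of the event $f_\sigma(x)>0$. The family $Y_\sigma$ is equivariant and $\Gamma_\sigma$-continuous. Since
$$\mathbb E[X(x)(1-Y_\sigma(x))]=\mathbb E[f_\sigma(x)(1-Y_\sigma(x))]=0,$$
we have, almost surely,
$$X(x)\le\prod_\sigma Y_\sigma(x).\tag{5}$$
For an edge $xy$ of type $\sigma$, Lemma 3.4 gives $\mathbb E[f_\sigma(x)f_\sigma(y)]=\mathbb E[X(x)X(y)]=0$. So, almost surely,
$$Y_\sigma(x)Y_\sigma(y)=0.\tag{6}$$

Fix $\epsilon>0$. Choose conjugation-invariant identity neighborhoods $O_i\subseteq\Gamma_i$ such that
$$\mathbb E|Y_\sigma(\gamma x)-Y_\sigma(x)|\le\epsilon\quad\text{for all }\sigma\text{ and }\gamma\in\prod_{i\in\sigma}O_i.\tag{7}$$
Continuity gives this for one $x$, and conjugation then gives it for all $x$. By compactness and the existence of local sections, there are Borel maps $c_i\colon B_i\to O_i$ such that $b\mapsto c_i(b)b$ takes finitely many values. Define
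$$x^\sigma=\Bigl(\prod_{i\notin\sigma}c_i(\mathfrak k_i(x))\Bigr)x.$$

For $i\notin\sigma$, there are finitely many possibilities for $\mathfrak k_i(x^\sigma)$. The points $x^\sigma$ therefore lie in finitely many $\Gamma_\sigma$-orbits. On these orbits $Y_\sigma$ is continuous in probability, so take it jointly measurable there. Let
$$J=\{x:Y_\sigma(x^\sigma)=1\text{ for all }\sigma\subseteq[m]\}.$$

If $xy$ is an edge of type $\sigma$, one group element takes $(x,y)$ to $(x^\sigma,y^\sigma)$. The image is again an edge of type $\sigma$, so $\mathbb P(x,y\in J)=0$ by (6).

Moreover, $x^\emptyset=\gamma x^\sigma$ for some $\gamma\in\prod_{i\in\sigma}O_i$. So (7) and (5) give
$$\mathbb P(x\in J)\ge\mathbb E\prod_\sigma Y_\sigma(x^\emptyset)-2^m\epsilon\ge\delta-2^m\epsilon.$$
Apply Lemma 3.2 and let $\epsilon\to0$. ∎

*Proof of Theorem 1.3 when $\pi_1(V)$ is infinite.* Now $\Gamma$ is not semisimple, so it has a central circle $C$. This circle acts freely, because $\Gamma$ acts transitively and faithfully.

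Rudin [14] constructed a perfect compact subset of $\mathbb R$ that is linearly independent over $\mathbb Q$ and carries a probability measure whose Fourier transform vanishes at infinity. Remove a neighborhood of one of its points $\tau$ by a smooth cutoff, and reduce modulo $\tau$. This yields a compact set $D\subseteq C$ that freely generates an abelian group $F$ and carries a probability measure $\rho$ with $\widehat\rho(k)\to0$. Let $G$ have the edges $\{x,dx\}$ for $d\in D$.

No element of $D$ has finite order, so $\operatorname{Re}\widehat\rho(k)>-1$ for all $k$. Hence $\operatorname{Re}\widehat\rho\ge-\eta$ for some $0<\eta<1$. If $A\subseteq C$ has measure $a$ and $A\cap DA=\emptyset$, then
$$0=\sum_k|\widehat{\mathbf 1_A}(k)|^2\operatorname{Re}\widehat\rho(k)\ge a^2-\eta(a-a^2).$$
Applying this on each $C$-orbit gives $\alpha(G)\le\eta/(1+\eta)<1/2$.

Let $\varepsilon$ be the character of $F$ that equals $-1$ on $D$. It shows that every component of $G$ is bipartite. Choose one side of each component uniformly and independently. The indicator $X$ of the union is invariant, avoids $G$, and has density $1/2$. It remains to show that its two-point function is a limit kernel, since its restrictions are then feasible for every $\mathrm{lin}_Z(G)$.

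For a function $\chi$ on $C$, let $\kappa_\chi(x,cx)=\operatorname{Re}\chi(c)$, and let $\kappa_\chi$ vanish on pairs in different $C$-orbits. The two-point function of $X$ is $(1+\kappa_{\varepsilon\mathbf 1_F})/4$. The function $\varepsilon\mathbf 1_F$ is positive definite on the discrete group $C$. By the theorems of Bochner and Kronecker, it is a pointwise limit of convex combinations of continuous characters. So it suffices to treat $\kappa_\chi$ for a continuous character $\chi$.

Take a continuous $\psi\ge0$ supported near 0 with $\psi(0)>0$, and put
$$g_x(z)=\int_C\chi(c)\,\psi(\operatorname{dist}(z,cx))\,dc.$$
For small support, $g_x\ne0$. The kernel $\operatorname{Re}\langle g_x,g_y\rangle/\|g_x\|_2^2$ is continuous, invariant, and positive semidefinite. It equals $\kappa_\chi$ on each $C$-orbit and tends to zero elsewhere as the support shrinks. ∎

## 6. Two applications

### Counting copies on the sphere

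For a finite nonempty $S\subseteq S^{n-1}$ and a Borel function $g\colon S^{n-1}\to[0,1]$, let
$$I_S(g)=\int_{\mathrm O(n)}\prod_{x\in S}g(\gamma x)\,d\gamma.$$
Write $\alpha(S)$ for the independence number of the hypergraph of copies of $S$.

**Theorem 6.1.** *Let $n\ge5$. Then $I_S$ is weak\* continuous if and only if $S$ is linearly independent and is not an orthonormal basis.*

*For every linearly independent $S$ with $|S|\ge2$, including an orthonormal basis, and every $\epsilon>0$, there is $c>0$ such that every Borel set $A$ of measure at least $\alpha(S)+\epsilon$ has $I_S(\mathbf 1_A)\ge c$.*

*Proof.* Let $g_j\to g$ weak\*, and let $\gamma$ be uniform on $\mathrm O(n)$. Along any nonprincipal ultrafilter, the finite-dimensional laws of $(\gamma,(g_j(\gamma x))_x)$ converge. The limit is a pair $(\gamma,X)$, where $X$ is a limit process with
$$\mathbb EX(S)=\lim_jI_S(g_j)\qquad\text{and}\qquad\mathbb E[X(x)\mid\gamma]=g(\gamma x).$$

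Square-integrable functions of $\gamma$ are $\Lambda$-continuous, so also $\mathbb E[f(x)\mid\gamma]=g(\gamma x)$. For $y\ne\pm x$, Lemma 4.1 and the known weak\* continuity of $I_{\{x,y\}}$ [5] give $\mathbb E[f(x)f(y)]=I_{\{x,y\}}(g)$. Letting $y\to x$ shows that $\mathbb Ef(x)^2=\|g\|_2^2$, whence $f(x)=g(\gamma x)$. If $S$ is linearly independent and not an orthonormal basis, Lemmas 4.1 and 4.2 now give $\lim_jI_S(g_j)=I_S(g)$.

For the converse, fix a unit vector $v$. Let $q(z)=v^{\mathsf T}z$ if $S$ is dependent, and $q(z)=(v^{\mathsf T}z)^2-1/n$ if $S$ is an orthonormal basis. In both cases there are reals $a_x$, not all zero, with $\sum_{x\in S}a_xq(\gamma x)=0$ for all $\gamma$. The functions
$$g_t=\frac12+\frac1{2|S|}\sum_{a_x\ne0}\cos(ta_xq)$$
converge weak\* to $1/2$ as $t\to\infty$.

Expand $I_S(g_t)$ as a nonnegative combination of integrals $\int e^{it\Phi}d\gamma$, where $\Phi(\gamma)=\sum_xb_xq(\gamma x)$. On each component of $\mathrm O(n)$, the function $\Phi$ is analytic with mean zero. So it either vanishes there or has an absolutely continuous distribution. Every term therefore has a nonnegative limit. The terms $b=0$ and $b=a$ show that $\lim_tI_S(g_t)>2^{-|S|}=I_S(1/2)$.

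If the last assertion failed, random rotations of counterexamples would yield a limit process of density at least $\alpha(S)+\epsilon$ that avoids the copies of $S$. The proof of Theorem 1.2 rules this out. ∎

### Finite certificates

**Corollary 6.2.** *In cases 1 and 3 of Theorem 1.1, suppose that the edges are the copies of finitely many sets with algebraic coordinates. Then an algorithm computes $\alpha(H)$ to any given precision.*

*Proof.* For lower bounds, enumerate the independent finite unions of closed rational cubes and repeat them periodically with suitable gaps. Independence is decidable by Tarski's theorem. The resulting densities approach $\alpha(H)$, by inner regularity and because every compact independent set has an independent neighborhood.

By Schoenberg's theorem [15], the continuous invariant positive-semidefinite kernels are the nonnegative mixtures of $\Omega_n(t\|x-y\|)$ over $t\ge0$. Here $\Omega_n$ is the radial Fourier transform of the uniform probability measure on the sphere. It is computable and Lipschitz, and it tends to zero at an explicit rate.

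Let $\delta>\alpha(H)$ be rational. By Theorem 1.1, there is $Z$ with $\mathrm{lin}_Z(H)<\delta$. Let $\mathcal P$ be the polytope of matrices $(\phi_p(\{x,y\}))$ with diagonal at least $\delta$, where $p$ satisfies the first two constraints of $\mathrm{lin}_Z(H)$. It is disjoint from $\mathcal K(Z)$. Take a separating matrix, add a small multiple of the identity, and round. This gives a rational matrix $R$ with
$$\langle R,B\rangle<0\ \text{ for all }B\in\mathcal P,\qquad\inf_{t\ge0}\sum_{x,y\in Z}R_{xy}\,\Omega_n(t\|x-y\|)>0.\tag{8}$$
Conversely, (8) implies $\alpha(H)<\delta$.

The polytope $\mathcal P$ depends only on which subsets of $Z$ are congruent and which are edges. These are semialgebraic conditions with algebraic coefficients, so there are algebraic point sets arbitrarily close to $Z$ with the same polytope. The second condition in (8) survives small perturbations of $Z$, because $\Omega_n$ vanishes at infinity.

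Thus $Z$ can be taken algebraic. Both conditions in (8) can then be verified in finite time whenever they hold. Enumerating the triples $(\delta,Z,R)$ gives upper bounds converging to $\alpha(H)$. ∎

## 7. Discussion and future directions

The proofs use compactness and give no rate of convergence. They make no claim about the completely positive and block moment hierarchies of [2]. The negative half of Theorem 1.3 concerns only the linear hierarchy.

Among simplices, convergence of the moment hierarchy remains open for general triangles in the plane and for general bases on $S^2$ and $S^3$. For a triangle, Lemma 4.3 still applies, so it would suffice to find a threshold as in Lemma 4.4. Such a threshold produces an avoiding set of density $1/2$, however, so it cannot exist for a triangle whose independence number is smaller.

Among graphs, the next case is the manifold of complete flags in $\mathbb C^3$. Its three projections to the projective plane do not form a local product, so the grid of §5 is unavailable. The identity $\sum_i|\langle v,e_i\rangle|^2=1$ also links the three projections, just as it links the vertices of an orthonormal basis in Theorem 6.1.
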